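\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\nm}[1]{\|#1\|_1}

\title{Limits of Link Delay Estimation via Expander Graphs\\ under Independent Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a routing matrix is a $(2k,d,\epsilon)$-expander with $\epsilon$ small enough, link delays can be estimated from end-to-end measurements by $l_1$ minimization. Firooz and Roy proposed to judge the estimate on average over the locations of at most $k$ congested links. We determine how many congested links such averaging allows when links are congested independently. For small $\epsilon$, the worst-case answer is of order $k/\epsilon$. We show that every such expander with at most $e^k$ links stably recovers order $k/\epsilon^2$ random congested links, provided that no congestion probability exceeds $1/8$. On some of these expanders, no decoder achieves stable recovery beyond this order. When the number of links is unrestricted, we find the exact threshold of $l_1$ minimization for nonnegative delays, fixed $\epsilon<1/2$, large $k$, and sufficiently small congestion probabilities. It is $2\theta k$, where $\theta(1-e^{-1/\theta})=1-\epsilon$, or about $3.30k$ at $\epsilon=1/4$.
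\end{abstract}

\section{Introduction}

Network tomography infers the state of the links inside a network from probes sent between its boundary nodes. Delay adds along a path, so $r$ paths in a network with $n$ links give
\begin{equation}\label{E:model}
\mathbf{y}=\R\x,
\end{equation}
where $\x$ holds the link delays and $\R$ is the binary $r\times n$ routing matrix. This system is usually underdetermined. If only a small set $S$ of links is congested, a standard estimate of $\x$ is a solution of the linear program (LP)
\begin{equation}\label{E:LP}
\min \nm{\x'}\quad\text{s.t.}\quad \R\x'=\mathbf{y}.
\end{equation}

\begin{definition}
A set $S$ of links is $A$-recoverable if, for every $\x\ge\mathbf{0}$, every solution $\x'$ of Eq.~\eqref{E:LP} satisfies
\begin{equation}\label{E:guarantee}
\nm{\x-\x'}\le A\nm{\x_{S^c}}.
\end{equation}
\end{definition}

Existing guarantees for sparse binary matrices are mainly of two kinds.
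\begin{itemize}
\item \textbf{Every support:} Berinde et al.~\cite{BGIKS} proved Eq.~\eqref{E:guarantee} for all $|S|\le k$ when $\R$ is a $(2k,d,\epsilon)$-expander with $\epsilon<1/6$. Bounds for LP decoding of codes \cite{FMSSW,Vid} allow larger $\epsilon$ and transfer to $l_1$ minimization \cite{DSV}. Nonnegative signals are treated in \cite{KDXH}. Chen et al.~\cite{CCLO} showed that the minimum distance guaranteed for an expander code is about $k/\epsilon$, and they decode a number of errors of this order.
\item \textbf{Random support:} More errors can be handled when the graph is random \cite{DDKW} or has large girth \cite{ADS,DSV}. For general matrices, Tropp \cite{Tropp} uses coherence, a spectral norm bound, and random signs. These results assume more than expansion.
\end{itemize}

A routing matrix is normally given in advance and cannot be drawn at random. With this in mind, Firooz and Roy \cite{FR} combined the two settings. They assume only that $\R$ is a $(2k,d,\epsilon)$-expander with $\epsilon\le1/4$, and their Theorem~3 states a bound on the error averaged over a random set of at most $k$ congested links. They suggest independent congestion events as a model for that set.

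\begin{definition}
A set $S$ is $(K,p)$-random if each link $i$ belongs to $S$ independently with probability $p_i$, where $\max_ip_i\le p$ and $\sum_ip_i\le K$.
\end{definition}

We ask how large $K$ can be when nothing is known about $\R$ except its expansion. To our knowledge, no earlier guarantee under this assumption goes beyond the worst-case limit.

\subsection{Contributions and Organization}

We give two answers, each with a matching example. If $n\le e^k$ and $\epsilon$ is small, then $K$ can be of order $k/\epsilon^2$ (Theorem~\ref{T:quad}), and in general no decoder is stable beyond this order (Theorem~\ref{T:quadlow}). The gain over the worst case is a factor of order $1/\epsilon$, with no logarithmic loss. If $n$ is unrestricted, $k$ is large and $p$ is small, then for nonnegative delays the LP has a sharp threshold, which we compute for every $\epsilon<1/2$ (Theorems~\ref{T:sharp} and~\ref{T:sharplow}).

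The null space lemma in \cite{FR} fixes a null vector and then averages over $S$. Since the error $\x'-\x$ depends on $S$, we need bounds that hold for all null vectors at once. Our proofs therefore do not use the results of \cite{FR}.

Section~\ref{S:prelim} recalls expander graphs and the worst-case limit. Section~\ref{S:main} states the theorems, Section~\ref{S:eval} evaluates the threshold, and Section~\ref{S:concl} concludes. The proofs are collected in the Appendix.

\emph{Notations}: matrices and vectors are bold. The vector $\x_S$ agrees with $\x$ on $S$ and vanishes on the complement $S^c$. We write $\mathbf{1}_S$ for the indicator of $S$, and $\w^-$ for the vector with entries $\max\{-w_i,0\}$.

\section{Routing Matrices and Expander Graphs}\label{S:prelim}

We call the columns of a binary matrix $\R$ links and its rows paths. Let $N(j)$ be the set of paths through link $j$, and let $N(\Phi)=\bigcup_{j\in\Phi}N(j)$.

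\begin{definition}
$\R$ is a $(2k,d,\epsilon)$-expander if $|N(j)|=d$ for every link $j$, and $|N(\Phi)|\ge(1-\epsilon)d|\Phi|$ whenever $|\Phi|\le2k$.
\end{definition}

Throughout, $0<\epsilon<1/2$ unless we say otherwise. Put
\[
\mathcal{W}=\{\w:\R\w=\mathbf{0},\ \nm{\w}\le1\},\qquad \rho(S)=\max_{\w\in\mathcal{W}}\nm{\w_S}.
\]
If $\x'=\x+\w$ solves Eq.~\eqref{E:LP}, then $\nm{\x}\ge\nm{\x'}\ge\nm{\x}-2\nm{\x_{S^c}}+(1-2\rho(S))\nm{\w}$. Thus $\rho(S)\le1/3$ gives Eq.~\eqref{E:guarantee} with $A=6$ for every real $\x$. We use three facts from \cite[Lemmas 9 and 16, Proposition 6]{BGIKS}.
\begin{itemize}
\item[(F1)] A $(2k,d,\epsilon)$-expander satisfies $\nm{\R\w}\ge(1-2\epsilon)d\nm{\w}$ if $\w$ has at most $2k$ nonzero entries.
\item[(F2)] It satisfies $\rho(X)\le2\epsilon/(1-2\epsilon)$ for $|X|\le k$. Hence, if $\epsilon\le1/4$, then $\rho(X)\le4\epsilon(1+|X|/k)$ for every $X$.
\item[(F3)] For $n\ge4k$, some $(2k,d,\epsilon)$-expander has $n$ links and $O(k\epsilon^{-2}\ln(n/k))$ paths.
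\end{itemize}

For small $\epsilon$, (F2) recovers all sets up to a size of order $k/\epsilon$. An incidence matrix, as in \cite{CCLO}, shows that this order is the worst-case limit. Let the links be the vertices of the complete bipartite graph with $m=\lceil k/(2\epsilon)\rceil$ vertices on each side, and let the paths be its edges. Any $\phi\le2k$ vertices span at most $\phi^2/4\le\epsilon m\phi$ edges, so this is a $(2k,m,\epsilon)$-expander. The indicators of the two sides have equal measurements. No decoder can therefore identify every set of $\lceil k/(2\epsilon)\rceil$ congested links.

Our negative results are stated for matrices. The next lemma carries them over to networks, with congestion confined to the original links.

\begin{lemma}\label{L:network}
Let $\R_0$ be a $(2k,d_0,\epsilon)$-expander. There is a network, probed along loop-free paths between boundary nodes of degree one, whose routing matrix is a $(2k,d,\epsilon)$-expander and whose restriction to a subset of the links is $\R_0$, up to repeated and zero rows. Its size is polynomial in $k/\epsilon$ and the size of $\R_0$.
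\end{lemma}

\section{Random Congestion and Network Identifiability}\label{S:main}

\subsection{Networks with at Most $e^k$ Links}

In (F2), the bound on $\rho$ grows linearly with the number of congested links. For a random set, the growth is only a square root.

\begin{theorem}\label{T:quad}
There are absolute constants $C_0,c_0>0$ with the following property. Let $\R$ be a $(2k,d,\epsilon)$-expander with $n$ links, and let $S$ be $(K,p)$-random with $K\ge k$. Then
\begin{equation}\label{E:sqrt}
\E\,\rho(S)\le p+C_0\,\epsilon\sqrt{\frac Kk\Big(1+\frac{\ln n}{k}\Big)}.
\end{equation}
If moreover $n\le e^k$, $p\le1/8$ and $K\le c_0k/\epsilon^2$, then with probability at least $1-e^{-k}$, Eq.~\eqref{E:guarantee} holds with $A=6$ for every $\x\in\mathbb{R}^n$ and every LP solution $\x'$.
\end{theorem}

The magnitudes and signs in $\x$ may be chosen after $S$ is known. The proof compares two rare events for each link: that it correlates strongly with a randomly signed sum of the columns in $S$, and that a sample of at most $k$ links of $S$ covers more than $2\epsilon d$ of its paths. Expansion limits the number of links for which the second event occurs, and this limits the first.

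A different decoder cannot improve the order $k/\epsilon^2$. By a decoder we mean any map $\mathbf{y}\mapsto\x'$. It is \emph{$A$-stable on $S$} if Eq.~\eqref{E:guarantee} holds for all $\x\ge\mathbf{0}$.

\begin{theorem}\label{T:quadlow}
For every $A\ge1$ there is a constant $B$ such that, for all $k$, $\epsilon$ and $n\ge Bk/\epsilon^4$, some $(2k,d,\epsilon)$-expander with $n$ links has the following property. If each link is congested independently with probability $K/n$, where $K\ge Bk/\epsilon^2$, then every decoder is $A$-stable on $S$ with probability less than $1/2$.
\end{theorem}

The two proofs together also show how many linearly independent probes the expansion hypothesis requires. The bound matches (F3).

\begin{corollary}\label{C:rank}
There is an absolute constant $c>0$ such that every $(2k,d,\epsilon)$-expander with $\epsilon\le c$ and $k/\epsilon^4\le n\le e^k$ has real rank at least $ck\epsilon^{-2}\ln(n/k)$.
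\end{corollary}

\subsection{Networks of Arbitrary Size}

The function $g(\theta)=\theta(1-e^{-1/\theta})$ increases from $0$ to $1$ on $(0,\infty)$. Define $\theta^*(\epsilon)$ by
\begin{equation}\label{E:theta}
g(\theta^*(\epsilon))=1-\epsilon.
\end{equation}
To interpret $g$, spread $2k$ links at random over the paths of $2\theta k$ congested links that share no paths. They then meet about $g(\theta)\cdot2kd$ paths. So $\theta^*$ is the point at which expansion first permits a large family of links to hide behind the congested ones.

\begin{theorem}\label{T:sharp}
Let $0<\epsilon<1/2$ and $0<\theta<\theta^*(\epsilon)$. There are $p,c,A,k_0>0$, depending only on $\epsilon$ and $\theta$, such that for $k\ge k_0$ and every $(2k,d,\epsilon)$-expander, every $(2\theta k,p)$-random set is $A$-recoverable with probability at least $1-e^{-ck}$.
\end{theorem}

\begin{theorem}\label{T:sharplow}
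Fix $0<\epsilon<1/2$, $\theta>\theta^*(\epsilon)$ and $0<p\le1$. For all large $k$ there are a $(2k,d,\epsilon)$-expander, with $e^{\Theta(k)}$ links and $O(k^4)$ paths, and a $(2\theta k,p)$-random set $S$ with the following property. With probability $1-e^{-\Omega(k)}$, the LP for $\x=\mathbf{1}_S$ has a solution that vanishes on $S$. In that event $S$ is not $A$-recoverable for any $A$.
\end{theorem}

All columns have the same sum, so a nonnegative $\x$ is always one of the LP solutions. A competing solution, as in Theorem~\ref{T:sharplow}, is thus the only possible kind of failure. The restriction $\epsilon<1/2$ is necessary, since $\epsilon=1/2$ allows every column to appear twice.

\section{Evaluation of the Bounds}\label{S:eval}

Table~\ref{Tab} compares the numerical solution of Eq.~\eqref{E:theta} with the worst-case limit of Section~\ref{S:prelim}. At the value $\epsilon=1/4$ used in \cite{FR}, expansion supports about $3.30k$ independently congested links and no more. No decoder can be guaranteed to identify $2k$ arbitrary ones.

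\begin{table}[h]
\centering
\caption{Number of congested links divided by $k$, for large $k$ and small $p$}\label{Tab}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$\epsilon$ & $1/10$ & $1/6$ & $1/4$ & $1/3$ & $\uparrow1/2$\\\hline\hline
Worst case, upper limit $1/(2\epsilon)$ & $5$ & $3$ & $2$ & $1.5$ & $1$\\\hline
Independent congestion, threshold $2\theta^*(\epsilon)$ & $9.32$ & $5.31$ & $3.30$ & $2.29$ & $1.255$\\\hline
\end{tabular}
\end{table}

As $\epsilon\to0$, we have $2\theta^*(\epsilon)=1/\epsilon-2/3+O(\epsilon)$. With $p=1/8$ and $\theta=2\theta^*(\epsilon)$, the construction for Theorem~\ref{T:sharplow} has $K=O(k/\epsilon)$ and $\ln n=O(k/\epsilon)$, while $\rho(S)\ge1/2$ with high probability. Hence the term $(\ln n)/k$ cannot be removed from Eq.~\eqref{E:sqrt}.

\section{Conclusion}\label{S:concl}

For small $\epsilon$, independent congestion raises the number of links that expansion can recover from order $k/\epsilon$ to order $k/\epsilon^2$ when $n\le e^k$. For unrestricted $n$ and nonnegative delays, the limit is $2\theta^*(\epsilon)k$. These results are asymptotic, and our proofs give poor constants, especially for $p$ and $A$ in Theorem~\ref{T:sharp}. The example in Theorem~\ref{T:sharplow} confines congestion to a small subset of the links, and the paths in Lemma~\ref{L:network} need not be shortest paths. The exact thresholds for equal congestion probabilities and for shortest-path routing remain open.

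\appendices
\section{Proofs of Theorems}

Proofs of statements in the text end with $\blacksquare$, and proofs of auxiliary lemmas end with $\square$. Symbols introduced in a subsection are local to it. The inequalities of Chernoff, Hoeffding, McDiarmid and Efron--Stein can be found in \cite{BLM}.

\subsection{Proof of Lemma~\ref{L:network}}

Delete zero rows. Repeat all other rows equally often, so that the column sum $d$ is even and $\epsilon d\ge k+1$. Create one link, with two endpoints of its own, for each column. For each row, list its links and join consecutive ones by two new \emph{connector} links through a new node. This makes the row a loop-free path. For each connector, add $d-1$ paths consisting of that link alone.

Every link now lies on $d$ paths. As $d$ is even, an even number of paths end at each node $v$, and we pair these ends. For each pair, attach $d+1$ new leaves to $v$ and extend the two paths to two different leaves. Join every other pair of these $d+1$ leaves by a path through $v$. Each leaf link then lies on $d$ paths, and all paths end at leaves.

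Let $\Phi$ consist of $\phi_1$ original links, $\phi_2$ connectors and $\phi_3$ leaf links, with $|\Phi|\le2k$. Counting the three kinds of paths separately,
\[
|N(\Phi)|\ge(1-\epsilon)d\phi_1+(d-1)\phi_2+(d-1)\phi_3-\binom{\phi_3}{2}\ge(1-\epsilon)d|\Phi|.
\]
The added paths avoid the original links, which gives the claimed restriction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:quad}}

Write $\Delta(K)=\epsilon\sqrt{(K/k)(1+(\ln n)/k)}$, so that $\Delta(K)\ge\epsilon$. Taking $C_0\ge128$ and $c_0\le128^{-2}$, we may assume $\epsilon\le1/128$.

We use two consequences of expansion. First, two distinct links share at most $2\epsilon d$ paths. Second,
\begin{equation}\label{E:cover}
|J|\le k\quad\Longrightarrow\quad\big|\{j:|N(j)\cap N(J)|>2\epsilon d\}\big|\le2k.
\end{equation}
Otherwise $k$ such links lie outside $J$. Together with $J$ they meet fewer than $d|J|+(1-2\epsilon)dk\le(1-\epsilon)d(|J|+k)$ paths, which is impossible.

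In the next two lemmas, $S$ is any \emph{fixed} set with $|S|\le K$, where $K\ge k$. Put $a=64\epsilon\le1/2$ and $q=k/(8K)$. Let $S_P$ be the set of links of $S$ on the path $P$. For any link $j$, define its \emph{cost} $m_j$ as the minimum of $q^{-1}\sum_iu_i^2$ over all $\mathbf{u}\in[0,1]^{S\setminus\{j\}}$ with
\begin{equation}\label{E:cost}
\sum_{P\in N(j)}\min\Big\{1,\sum_{i\in S_P\setminus\{j\}}\max\{q,u_i\}\Big\}\ge ad.
\end{equation}
If no such $\mathbf{u}$ exists, then $m_j=\infty$.

\begin{lemma}\label{L:cost}
$\sum_{j:\,m_j\le k/8}e^{-m_j}\le8k$.
\end{lemma}

\emph{Proof}: under the law $\nu$, let $J$ contain each link of $S$ independently with probability $q$. Let $F_j$ be the event that $|J|\le k$ and $|N(j)\cap N(J)|>2\epsilon d$. By Eq.~\eqref{E:cover}, $\sum_j\nu(F_j)\le2k$. It suffices to show that $\nu(F_j)\ge e^{-m_j}/4$ when $m_j\le k/8$.

Take a minimizer $\mathbf{u}$, and set $u_j=0$ if $j\in S$. Let $\nu'$ be the product law with probabilities $q+(1-q)u_i\ge\max\{q,u_i\}$. Then
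\[
\E_\nu\Big(\frac{d\nu'}{d\nu}\Big)^2=\prod_i\Big(1+\frac{(1-q)u_i^2}{q}\Big)\le e^{m_j},
\]
so Cauchy--Schwarz gives $\nu(F_j)\ge e^{-m_j}\nu'(F_j)^2$.

Now work under $\nu'$. We have $\E|J|\le qK+\sqrt{Kqm_j}\le k/4$, so $|J|>k$ has probability at most $1/4$. Let $Y=|N(j)\cap N(J\setminus\{j\})|/d$. Since $1-e^{-t}\ge\frac12\min\{1,t\}$, Eq.~\eqref{E:cost} gives $\E Y\ge32\epsilon$. Removing one link from $J$ lowers $Y$ by at most $2\epsilon$, and these decrements sum to at most $Y$. By Efron--Stein, $\operatorname{Var}Y\le2\epsilon\E Y$. Hence $Y\le\frac12\E Y$ has probability at most $8\epsilon/\E Y\le1/4$. It follows that $\nu'(F_j)\ge1/2$. \hfill$\square$

\begin{lemma}\label{L:rad}
For independent uniform signs $\sigma_i$, we have $\E\max_{\w\in\mathcal{W}}\sum_{i\in S}\sigma_iw_i=O(\Delta(K))$, with an absolute implied constant.
\end{lemma}

\emph{Proof}: put $\lambda=1+2a/q$, and call a path $P$ \emph{light} if $|S_P|\le\lambda$. Let $f_i$ be the fraction of light paths in $N(i)$, and let $S_1=\{i\in S:f_i\ge1/2\}$. If $j\in S\setminus S_1$, then $\mathbf{u}=\mathbf{0}$ satisfies Eq.~\eqref{E:cost}, since each path that is not light contributes at least $2a$. Thus $m_j=0$, and Lemma~\ref{L:cost} gives $|S\setminus S_1|\le8k$.

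Let $h_P=\sum_{i\in S_P\cap S_1}\sigma_i/f_i$ on light paths, and $h_P=0$ elsewhere. The $j$th entry of $\R^t\mathbf{h}/d$ is $\sigma_j+\xi_j$ for $j\in S_1$ and is $\xi_j$ otherwise, where
\begin{equation}\label{E:xi}
\xi_j=\frac1d\sum_{\text{light }P\in N(j)}\ \sum_{i\in(S_P\cap S_1)\setminus\{j\}}\frac{\sigma_i}{f_i}.
\end{equation}
Each inner sum has magnitude at most $2\lambda$, so $|\xi_j|\le2\lambda$. For $\w\in\mathcal{W}$,
\begin{equation}\label{E:dual}
\sum_{i\in S_1}\sigma_iw_i=-\sum_j\xi_jw_j.
\end{equation}

We next bound the tail of $\xi_j$ in terms of $m_j$. For $\mathbf{z}\in[0,1]^{N(j)}$ with $\sum_P(1-z_P)\le ad$, put
\[
\gamma_i=\frac1d\sum_{P\in N(i)\cap N(j)}z_P\quad(i\in S\setminus\{j\}),\qquad V=\sum_i\gamma_i^2.
\]
Choose $\mathbf{z}$ to minimize $V$. We claim that
\begin{equation}\label{E:V}
m_j\le\frac{a^2}{qV}\qquad\text{if }V>0.
\end{equation}
It is enough to check Eq.~\eqref{E:cost} for $u_i=\min\{1,a\gamma_i/V\}$. Put $\ell_P=(a/V)\sum_{i\in S_P\setminus\{j\}}\gamma_i$. The left side of Eq.~\eqref{E:cost} is at least $\sum_P\min\{1,\ell_P\}$, and $\sum_Pz_P\ell_P=ad$. So we are done if $\ell_P\le1$ wherever $z_P>0$.

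Otherwise some $P_0$ has $z_{P_0}>0$ and $\ell_{P_0}>1$. Note that $\partial V/\partial z_P=2V\ell_P/(ad)$. Minimality forces $\sum_P(1-z_P)=ad$, or else we could decrease $z_{P_0}$. It also forces $\ell_P\ge\ell_{P_0}$ wherever $z_P<1$, or else we could move weight from $P_0$ to $P$. Hence at least $ad$ paths have $\ell_P>1$, and Eq.~\eqref{E:V} follows.

Split each path in Eq.~\eqref{E:xi} with weights $1-z_P$ and $z_P$. The first part of $\xi_j$ has magnitude at most $2\lambda a$. The second is a sum of the signs $\sigma_i$ with coefficients in $[0,2\gamma_i]$, and it vanishes if $V=0$. Put $b=1+8(\ln n)/k$ and $\delta=a\sqrt{8b/q}$. For $V>0$, Hoeffding's inequality bounds the probability that the second part exceeds $\delta$ in magnitude by $2e^{-\delta^2/(8V)}$. By Eq.~\eqref{E:V}, in all cases
\[
\Pr(|\xi_j|>2\lambda a+\delta)\le2e^{-bm_j}.
\]
Let $X$ be the set of links for which this event occurs. Links with $m_j\le k/8$ contribute at most $16k$ to $\E|X|$, by Lemma~\ref{L:cost}. Every other link contributes at most $2/n$. Thus $\E|X|\le18k$. By Eq.~\eqref{E:dual} and (F2), the expectation in the lemma is at most
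\[
\rho(S\setminus S_1)+2\lambda a+\delta+2\lambda\,\E\rho(X)\le36\epsilon+\delta+280\epsilon\lambda.
\]
Here $\delta=O(\Delta(K))$ and $\epsilon\lambda=\epsilon+1024\epsilon^2K/k$, so the bound is $O(\Delta(K)+\Delta(K)^2)$. The expectation is also at most $1$, which removes the square term. \hfill$\square$

Now let $S$ be $(K,p)$-random, with indicators $\chi_i$. The contraction principle \cite[Theorem 4.12]{LT} gives $\E\sup\big|\sum\sigma_i|t_i|\big|\le2\E\sup\big|\sum\sigma_it_i\big|$ over any bounded set of vectors $\mathbf{t}$. By symmetrization, contraction, and $\mathcal{W}=-\mathcal{W}$,
\[
\E\rho(S)-p\le\E\max_{\mathcal{W}}\sum_i(\chi_i-p_i)|w_i|
\le2\E\max_{\mathcal{W}}\sum_{i\in S}\sigma_i|w_i|
\le4\E\max_{\mathcal{W}}\sum_{i\in S}\sigma_iw_i.
\]
Condition on $S$ and apply Lemma~\ref{L:rad} with $\max\{K,|S|\}$ in place of $K$. Since $\E\sqrt{\max\{K,|S|\}}\le\sqrt{2K}$, this proves Eq.~\eqref{E:sqrt}.

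For the probability bound, put $Z(S)=\max_{\mathcal{W}}\sum_{i\in S}\min\{1,k|w_i|/(4\epsilon)\}$. By (F2), fewer than $k$ entries of any $\w\in\mathcal{W}$ exceed $4\epsilon/k$ in magnitude, and their total magnitude is at most $4\epsilon$. Therefore
\[
\frac{4\epsilon}{k}Z\le\rho(S)\le4\epsilon+\frac{4\epsilon}{k}Z.
\]
The decrements $Z(S)-Z(S\setminus\{i\})$ lie in $[0,1]$ and sum to at most $Z(S)$. Such a self-bounding function satisfies $\Pr(Z\ge\E Z+t)\le\exp(-t^2/(2\E Z+2t/3))$ \cite[Theorem 6.12]{BLM}. Taking $t=\E Z+2k$ gives $\rho(S)\le2\E\rho(S)+12\epsilon$ with probability at least $1-e^{-k}$. Under the hypotheses of the second assertion, this bound is at most $1/4+(2C_0+12)\sqrt{2c_0}$, which is at most $1/3$ for small $c_0$. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{T:quadlow} and Corollary~\ref{C:rank}}

We adapt the volume argument of \cite{DIPW} to random supports and nonnegative vectors.

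\begin{lemma}\label{L:volume}
Let each link be congested independently with probability $K/n$, where $16\le K\le n/8$. If some decoder is $A$-stable on $S$ with probability at least $1/2$, where $A\ge1$, then
\[
\operatorname{rank}(\R)\,\ln(1+32A)\ge\frac K8\ln\frac n{4K}.
\]
\end{lemma}

\emph{Proof}: by Chebyshev's inequality, the sets of size in $[K/2,2K]$ on which the decoder is stable have total probability at least $1/4$. Among them, choose a maximal family $\mathcal{F}$ with pairwise symmetric differences larger than $K/4$. If $T\in\mathcal{F}$ and $|S\triangle T|\le K/4$, then $S$ contains at least half of $T$. This has probability at most $2^{|T|}(K/n)^{|T|/2}\le(4K/n)^{K/4}$. By maximality,
\[
|\mathcal{F}|\ge\frac14\Big(\frac n{4K}\Big)^{K/4}\ge\Big(\frac n{4K}\Big)^{K/8}.
\]
Let $\Sigma=\{\mathbf{z}\ge\mathbf{0}:\nm{\mathbf{z}}\le1\}$ and $t=K/(16A)$. The sets $\R(\mathbf{1}_T+t\Sigma)$, $T\in\mathcal{F}$, are disjoint, because decoding a common point would give $|T\triangle T'|\le2At+2t\le K/4$. They all lie in $(2K+t)\R\Sigma$. Comparing volumes in the column space of $\R$ gives $|\mathcal{F}|\le(1+32A)^{\operatorname{rank}(\R)}$. \hfill$\square$

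For Theorem~\ref{T:quadlow}, take the expander in (F3), and put $B=64b^2$ with $b\ge16$. Stability on a set implies stability on its subsets, so it suffices to treat $K=bk/\epsilon^2$. Then $K\le\sqrt{nk}/8$, and $\ln(n/(4K))\ge\frac12\ln(n/k)$. If the success probability were at least $1/2$, Lemma~\ref{L:volume} and (F3) would give $b=O(\ln(1+32A))$. This fails for large $b$.

For Corollary~\ref{C:rank}, assume $c_0\le1/8$ and put $K=c_0k/\epsilon^2$. For small $\epsilon$ we have $16k\le K\le\sqrt{nk}/8$. Apply Theorem~\ref{T:quad}, and then Lemma~\ref{L:volume} with $A=6$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:sharp}}

Put $s=2k$ and fix $\theta<\theta_0<\theta_1<\theta_2<\theta^*(\epsilon)$. All constants below depend only on $\epsilon$ and $\theta$, and $s$ is large. For a set $W$ of paths, define
\[
\cl_\alpha(W)=\{j:|N(j)\setminus W|\le\alpha d\}.
\]
We first show that few links lie almost entirely within the congested paths. The sampling argument is in the spirit of the size--expansion tradeoff of \cite{CCLO}.

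\begin{lemma}\label{L:list}
There are constants $\eta\in(0,1)$ and $C\ge1$ such that $|W|\le\theta_2sd$ implies $|\cl_\eta(W)|\le Cs$.
\end{lemma}

\emph{Proof}: suppose $|\cl_\eta(W)|>Cs$. Draw $s$ links independently and uniformly from $\cl_\eta(W)$, and let $\Phi$ be the set obtained. Then $\E|\Phi|\ge s(1-1/(2C))$. Let $q_P$ be the probability that one draw lies on $P$, so that $\sum_Pq_P=d$. The function $\psi(q)=1-(1-q)^s$ is concave, and its tangent at $1/(\theta_2s)$ has nonnegative slope and intercept. Hence
\[
\E|N(\Phi)|\le\eta sd+\sum_{P\in W}\psi(q_P)\le sd\Big(\eta+\theta_2\psi\Big(\frac1{\theta_2s}\Big)\Big).
\]
Expansion now gives $(1-\epsilon)(1-1/(2C))\le\eta+g(\theta_2)+o(1)$. Since $g(\theta_2)<1-\epsilon$, this is false for small $\eta$ and large $C$. \hfill$\square$

Fix these $\eta$ and $C$. Choose $\beta>0$ with
\begin{equation}\label{E:beta}
\beta\le\frac\eta{32},\qquad\beta\le\frac{1-2\epsilon}{20},\qquad\theta_1+\beta C+\frac{8\beta}{1-2\epsilon}\le\theta_2.
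\end{equation}
Then set
\[
\delta=1-\frac\theta{\theta_0},\quad\Lambda=\frac C\beta,\quad\mu=\frac\beta2\delta^{2\Lambda/\beta},\quad\alpha=\frac\mu4,\quad\tau=\frac{\eta^2\mu^2}{512C\Lambda^2},\quad L=\Big\lceil\frac\Lambda\tau\Big\rceil.
\]
Note that $\alpha\le\beta$ and $\tau\le\eta^2/16$. The constant $p$ is chosen last.

Put $T=\cl_\alpha(N(S))\supseteq S$. Call $i\in S$ \emph{bad} if fewer than $\eta d/4$ of its paths avoid all other links of $T$.

\begin{lemma}\label{L:peel}
If at most $s/4$ links are bad, then $S$ is $A$-recoverable for a constant $A$.
\end{lemma}

\emph{Proof}: let $\x\ge\mathbf{0}$, let $\x'$ solve the LP, and put $\w=\x'-\x$. Summing all measurements gives $\sum_jx_j'=\nm{\x}\ge\nm{\x'}$, so $\x'\ge\mathbf{0}$. Therefore $\nm{\w^-_{S^c}}\le h$, where $h=\nm{\x_{S^c}}$.

For any set $X$, summing the equations $\R\w=\mathbf{0}$ over the paths outside $N(X)$ gives $\sum_j|N(j)\setminus N(X)|\,w_j=0$. Consequently, for $\gamma>0$,
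\begin{equation}\label{E:outside}
\sum_{j\notin\cl_\gamma(N(X))}|w_j|\le(1+1/\gamma)\nm{\w^-_{X^c}}.
\end{equation}
In particular $\nm{\w_{T^c}}=O(h)$. Let $B$ be the set of bad links. On a path whose only link in $T$ is $i$, the entry $w_i$ is cancelled by entries of $\w_{T^c}$. Summing over these paths gives $\nm{\w_{S\setminus B}}\le(4/\eta)\nm{\w_{T^c}}$. Thus $\nm{\w^-_{B^c}}=O(h)$.

Let $T_1=\cl_{1/4}(N(B))$. Eq.~\eqref{E:outside} gives $\nm{\w_{T_1^c}}=O(h)$. Any $s$ links of $T_1$ would meet at most $sd/4+sd/4<(1-\epsilon)sd$ paths, so $|T_1|<s$. By (F1), $(1-2\epsilon)\nm{\w_{T_1}}\le\nm{\w_{T_1^c}}$. Hence $\nm{\w}=O(h)$. \hfill$\square$

It remains to count the bad links. Generate $S$ in two stages. Let $U$ contain each link $i$ independently with probability $p_i/(1-\delta)$. Obtain $S$ by deleting each link of $U$ independently with probability $\delta$. Since $\E|U|\le\theta_0s$, we have $|U|\le\theta_1s$ with probability $1-e^{-\Omega(s)}$. For each such $U$ we define the following objects, which depend only on $U$.

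Let $Q=\cl_\alpha(N(U))$. It contains $U$ and $T$. By Lemma~\ref{L:list}, $|Q|\le Cs$, and so $|N(Q)|\le(\theta_1+\beta C)sd$. For $Z\subseteq Q$, write
\[
\omega(t,t')=|(N(t)\cap N(t'))\setminus N(Z)|/d.
\]
Start with $Z=\emptyset$. While some $t\in Q$ has $\sum_{t'\in Q}\omega(t,t')>\Lambda$, add the first such $t$ to $Z$. Each step removes more than $\Lambda d$ incidences between $Q$ and the paths outside $N(Z)$, and there are at most $Csd$ of these at the start. At the end,
\begin{equation}\label{E:omega}
|Z|\le\beta s,\qquad\sum_{t'\in Q}\omega(t,t')\le\Lambda\quad\text{for all }t\in Q.
\end{equation}
Let $\Gamma$ be the graph on $Q$ that joins distinct $t,t'$ when $\omega(t,t')\ge\tau$. Its degrees are at most $L$. Write $\Gamma[t]$ for $t$ together with its neighbors, and put
\[
M_t=N(t)\setminus N\big(Z\cup(\Gamma[t]\cap U)\big).
\]
Call $t\in Q$ \emph{local} if $|M_t|\le\beta d$, and \emph{diffuse} otherwise. Call $i\in U$ \emph{hidden} if all but at most $\eta d/2$ of its paths lie in $N(Z)$ or contain a local link other than $i$.

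We show that the deletion stage removes almost all diffuse links from the closure, and that few links are hidden.

\begin{lemma}\label{L:diffuse}
Given $U$ with $|U|\le\theta_1s$, the set $T$ contains at most $\eta s/(32\Lambda)$ diffuse links with probability $1-e^{-\Omega(s)}$.
\end{lemma}

\emph{Proof}: for diffuse $t$, let $Y_t=|M_t\setminus N(S)|/d$. By Eq.~\eqref{E:omega}, at most $\beta d/2$ paths of $M_t$ contain more than $2\Lambda/\beta$ links of $U$. Each of the others avoids $S$ with probability at least $\delta^{2\Lambda/\beta}$. Hence $\E Y_t\ge\mu$.

Changing whether one link $i\in U$ is deleted does not affect $Y_t$ if $i\in\Gamma[t]$. Otherwise it changes $Y_t$ by at most $\omega(t,i)<\tau$. By Efron--Stein and Eq.~\eqref{E:omega}, $\operatorname{Var}Y_t\le\tau\Lambda$. Thus $\Pr(Y_t\le\mu/2)\le4\tau\Lambda/\mu^2$.

Let $F=\sum_{t\text{ diffuse}}\max\{0,2-4Y_t/\mu\}$. A diffuse $t\in T$ has $Y_t\le\alpha$, so it contributes at least $1$ to $F$. Also $\E F\le8C\tau\Lambda s/\mu^2\le\eta s/(64\Lambda)$. Each of the at most $\theta_1s$ deletion decisions changes $F$ by at most $4\Lambda/\mu$, again by Eq.~\eqref{E:omega}. McDiarmid's inequality finishes the proof. \hfill$\square$

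For hidden links we use a counting argument in the style of \cite{KW}. We show that if many links are hidden, a constant fraction of $U$ lies in a short list that is nearly determined by the rest of $U$.

Let $U_0$ be any set of at most $\theta_1s$ links. Call a pair $(Z_0,Q_0)$ \emph{admissible} for $U_0$ if
\[
Z_0\subseteq\cl_\eta(N(U_0)),\quad|Z_0|\le\beta s,\quad Q_0\subseteq\cl_\eta(N(U_0\cup Z_0)),\quad|N(Q_0)|\le(\theta_1+\beta C)sd.
\]
By Lemma~\ref{L:list}, there are at most $4^{Cs}$ admissible pairs. Given one, call a link $i$ a \emph{candidate} if there are a set $\Pi_i$ of links other than $i$ and a set $I_i\subseteq U_0$, with $|I_i|\le L+L^2$, such that
\begin{align}
|N(i)\setminus N(Q_0\cup\Pi_i)|&\le\eta d,\label{E:canda}\\
|N(t)\setminus N(Z_0\cup I_i\cup\{i\})|&\le\beta d\quad\text{for all }t\in\Pi_i.\label{E:candb}
\end{align}

\begin{lemma}\label{L:cand}
For each $U_0$ and each admissible pair, there are at most $C_1s$ candidates, where $C_1$ is a constant.
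\end{lemma}

\emph{Proof}: fix $\Pi_i$ and $I_i$ for each candidate. A uniformly random $J\subseteq U_0$ of size $\min\{|U_0|,\lfloor\beta s\rfloor\}$ contains a given $I_i$ with probability at least a constant $c_1>0$. Fix $J$ so that the set $H$ of candidates with $I_i\subseteq J$ contains at least a fraction $c_1$ of all candidates.

Consider the graph with edges $\{i,t\}$ for $i\in H$ and $t\in\Pi_i$. Apply expansion to the endpoints of a matching with $m\le k$ edges. By Eq.~\eqref{E:candb},
\[
2m(1-\epsilon)d\le|N(Z_0\cup J)|+(1+\beta)md\le2\beta sd+(1+\beta)md.
\]
By Eq.~\eqref{E:beta}, this gives $m\le4\beta s/(1-2\epsilon)<k$. So no matching has $k$ edges, and the bound holds for every matching.

Let $X$ be the set of endpoints of a maximal matching. Then $|X|\le8\beta s/(1-2\epsilon)\le s$. Each $i\in H\setminus X$ has $\Pi_i\subseteq X$, and so lies in $\cl_\eta(N(Q_0\cup X))$ by Eq.~\eqref{E:canda}. By Eq.~\eqref{E:beta} and Lemma~\ref{L:list}, there are at most $Cs$ such links. Take $C_1=(C+1)/c_1$. \hfill$\square$

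\begin{lemma}\label{L:encode}
There is a constant $c_2>0$ with the following property. If $|U|\le\theta_1s$ and more than $s/8$ links of $U$ are hidden, then $U$ is a disjoint union $U_0\cup D$, where $|D|\ge c_2s$ and all links of $D$ are candidates for a single admissible pair for $U_0$.
\end{lemma}

\emph{Proof}: give each path in $N(U)$ an \emph{owner} among the links of $U$ on it. We select $D$ in three steps.

First, let $o(z,i)$ be the fraction of $N(z)$ owned by $i$. Maximize $\sum_iv_i$ over variables $v_i\in[0,1]$, one for each hidden link, subject to $\sum_io(z,i)v_i\le\eta/2$ for all $z\in Z$. The point $v_i\equiv\eta/2$ is feasible, and an optimal vertex has at most $|Z|$ fractional coordinates. Its coordinates equal to $1$ therefore form a set $H_1$ with $|H_1|\ge\eta s/16-\beta s\ge\eta s/32$. Since $\alpha+\eta/2\le\eta$,
\begin{equation}\label{E:Z}
Z\subseteq\cl_\eta(N(U\setminus H_1)).
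\end{equation}

Second, greedily choose $H_2\subseteq H_1$ with pairwise distances at least $3$ in $\Gamma$ and $|H_2|\ge|H_1|/(1+L+L^2)$.

Third, let $D_0$ contain each link of $H_2$ independently with probability $\tau$. Call $t\in Q$ \emph{lost} if $t\notin\cl_\eta(N((U\setminus D_0)\cup Z))$. In that case the links of $D_0$ own more than $\eta d/2$ paths of $N(t)\setminus N(Z)$. Condition on $i\in D_0$. If $t\notin\Gamma[i]$, the expected number of such paths is at most $\omega(t,i)d+\tau d\le2\tau d$. So $t$ is lost with probability at most $4\tau/\eta\le\eta/4$.

For every path of $i$ that contains a link of $Q\setminus\Gamma[i]$, fix one such link in advance as its \emph{witness}. With conditional probability at least $1/2$, at most $\eta d/2$ paths of $i$ have a lost witness. Let $D$ be the set of $i\in D_0$ for which this holds. Then $\E|D|\ge\tau|H_2|/2$, so some outcome has $|D|\ge c_2s$. Fix that outcome.

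Put $U_0=U\setminus D$, $Z_0=Z$ and $Q_0=Q\cap\cl_\eta(N(U_0\cup Z))$. The pair is admissible by Eq.~\eqref{E:Z}. The set $Q_0$ contains $Z$ and every link of $Q$ that is not lost. For $i\in D$, let $\Pi_i$ be the set of local neighbors of $i$ in $\Gamma$. Let $I_i$ be the set of links of $U$ at distance $1$ or $2$ from $i$. The choice of $H_2$ ensures $I_i\subseteq U_0$.

Eq.~\eqref{E:candb} holds because each $t\in\Pi_i$ is local and $\Gamma[t]\cap U\subseteq I_i\cup\{i\}$. Since $i$ is hidden, all but $\eta d/2$ of its paths lie in $N(Z\cup\Pi_i)$ or have a witness. At most $\eta d/2$ of them have a witness outside $Q_0$. This proves Eq.~\eqref{E:canda}. \hfill$\square$

We can now finish the proof. Put $p'=p/(1-\delta)$, and take $p$ small enough that $p'\le1/2$. For disjoint $U_0$ and $D$,
\[
\Pr(U=U_0\cup D)\le(2p')^{|D|}\Pr(U=U_0).
\]
Sum over $U_0$, over admissible pairs, and over sets $D$ of at least $c_2s$ candidates. By Lemmas~\ref{L:cand} and~\ref{L:encode}, the probability that $|U|\le\theta_1s$ and more than $s/8$ links are hidden is at most $4^{Cs}2^{C_1s}(2p')^{c_2s}$. Choose the constant $p$ so that this is at most $e^{-s}$.

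Thus, with probability $1-e^{-\Omega(s)}$, we have $|U|\le\theta_1s$, at most $s/8$ links are hidden, and the conclusion of Lemma~\ref{L:diffuse} holds. Suppose $i$ is bad but not hidden. More than $\eta d/2$ of its paths lie outside $N(Z)$ and contain no other local link. More than $\eta d/4$ of these contain another link of $T$, which must be diffuse. Hence
\[
\sum_{t\in T\text{ diffuse}}\omega(t,i)>\eta/4.
\]
By Eq.~\eqref{E:omega}, the number of such $i$ is at most $(4/\eta)\cdot\Lambda\cdot\eta s/(32\Lambda)=s/8$. At most $s/4$ links are bad, and Lemma~\ref{L:peel} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:sharplow}}

Put $s=2k$, fix $\theta^*(\epsilon)<\theta'<\theta$, and let
\[
m=\lceil\theta's\rceil,\qquad M=\lceil\theta s/p\rceil,\qquad\kappa=g(\theta')-(1-\epsilon)>0.
\]
There are $M$ \emph{main} links $i\in[M]$. There is also a \emph{decoy} link $(T,b)$ for each $m$-element set $T\subseteq[M]$ and each $b\in\mathbb{Z}_m$. Thus $n=M+m\binom Mm=e^{\Theta(k)}$.

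The paths are the triples $(i,a,\ell)\in[M]\times\mathbb{Z}_m\times[L]$, where $L=\lceil s\ln(n+1)/\kappa^2\rceil$. There are $O(k^4)$ of them. We call $\ell$ the layer of the path. Choose independent uniform shifts $\pi_\ell(T)\in\mathbb{Z}_m$. The main link $i$ lies on all paths $(i,a,\ell)$. The decoy $(T,b)$ lies on the paths $(i,b+\pi_\ell(T),\ell)$ with $i\in T$ and $\ell\in[L]$. Every link lies on $m$ paths in each layer, so $d=mL$. Writing $\mathbf{c}$ for the columns of $\R$, we have
\begin{equation}\label{E:decoy}
\sum_{b\in\mathbb{Z}_m}\mathbf{c}_{(T,b)}=\sum_{i\in T}\mathbf{c}_i\qquad\text{for every }T.
\end{equation}

To verify expansion, let $\Phi$ consist of $h$ main links and $t$ decoys, with $1\le h+t\le s$. Put $\psi(u)=1-(1-1/m)^u$, a concave function with $\psi(0)=0$. For a main link $i\notin\Phi$, let $t_i\le t$ be the number of decoys $(T,b)\in\Phi$ with $i\in T$. Decoys with the same $T$ use disjoint paths, and the shifts for different $T$ are independent. So each path $(i,a,\ell)$ meets $\Phi$ with probability at least $\psi(t_i)$.

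Suppose $h\le m$. Then $\sum_{i\notin\Phi}t_i\ge t(m-h)$. By concavity,
\[
\frac{\E|N(\Phi)|}{d}\ge h+(m-h)\psi(t)=m-m\Big(1-\frac hm\Big)\Big(1-\frac1m\Big)^t\ge m\psi(h+t).
\]
If $h>m$, the final bound is immediate. In either case, concavity gives
\[
\frac{\E|N(\Phi)|}{d|\Phi|}\ge\frac{m\psi(s)}s\ge g(m/s)\ge1-\epsilon+\kappa.
\]
The $L$ layers contribute independent terms in $[0,m|\Phi|]$ to $|N(\Phi)|$. By Hoeffding's inequality, $\Phi$ violates expansion with probability at most $e^{-2\kappa^2L}\le(n+1)^{-2s}$. There are at most $(n+1)^s$ sets $\Phi$, so some choice of shifts gives a $(2k,d,\epsilon)$-expander.

Let each main link be congested independently with probability $\theta s/M\le p$, and let no decoy be congested. Then $S$ is $(2\theta k,p)$-random, and $|S|\ge m$ with probability $1-e^{-\Omega(k)}$. In that event, let $\x'$ assign the value $\binom{|S|-1}{m-1}^{-1}$ to each decoy $(T,b)$ with $T\subseteq S$, and zero to all other links. By Eq.~\eqref{E:decoy}, $\R\x'=\R\mathbf{1}_S$. Every feasible vector has coordinate sum $|S|$, and $\x'\ge\mathbf{0}$. Hence $\x'$ solves Eq.~\eqref{E:LP}, and it vanishes on $S$. \hfill$\blacksquare$

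\end{document}
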